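\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diam}{diam}

\title{Approximation Schemes for Clustering of Noisy Doubling Sets\\[4pt]
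\large Spherical or High-Effective-Rank Gaussian Noise, Any Dimension, up to $n^{1-\gamma}$ Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean $k$-median and $k$-means are APX-hard, but have approximation schemes when the input has bounded doubling dimension. Driemel, H\"ockendorff, Psarros, Sohler and Yue \cite{DHPSY26} showed for $k$-median that it suffices if either the clients or the candidate centers are doubling. One of their motivations is data lying close to a low-dimensional structure. However, in the usual statistical model of such data, a low-dimensional signal plus Gaussian noise, neither side is doubling, and there may be no near-optimal solution that is.

We give a polynomial time approximation scheme for this model. Take any $n$ points of constant doubling dimension in $\RR^D$ and perturb them independently by $\cN(0,\sigma^2I)$. For every $D$, every $\sigma$ and every $k\le n^{1-\gamma}$, where $\gamma>0$ is any constant, local search with swaps of constant size returns a $(1+\eps)$-approximation for $k$-median and $k$-means with high probability. It knows neither the signal nor $\sigma$, and no separation is assumed. The result extends to point-dependent covariances of large constant effective rank and not too unequal traces. For the expected cost under a given distribution, the restriction on $k$ disappears. In particular, for a mixture of a constant number of arbitrary Gaussians in any dimension, we compute a $(1+\eps)$-optimal $k$-point quantizer in time polynomial in $k$ and the input size. In contrast, $k$-means on a doubling signal with Gaussian noise of rank one has no approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

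The main new tool is a thinning lemma, proved by Gaussian integration by parts. Under noise of high effective rank, all but an $\eps$-fraction of the centers that are not needed for the signal can be deleted from any solution, at the price of a factor $1+O(\eps)$ in expected cost.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In the $k$-median and $k$-means problems we are given $n$ points in $\RR^D$ and look for $k$ centers that minimize the sum of the distances, or of the squared distances, from the points to their nearest centers. Both problems are APX-hard when $k$ and $D$ are part of the input \cite{ACKS15,CKL22}. There are $(1+\eps)$-approximation algorithms when $k$ is constant \cite{KSS10} and when the dimension or the doubling dimension is constant \cite{ARR98,KR07,FRS19,CKM19,CFS21}.

The interest in doubling dimension comes from the belief that high-dimensional data often lies near a low-dimensional structure. With this motivation, among others, Driemel et al.\ \cite{DHPSY26} studied \emph{partially doubling} metrics. They gave near linear time approximation schemes for $k$-median and facility location when only the clients, or only the candidate centers, have bounded doubling dimension.

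Lying near a doubling set is, however, very different from being one. Statistics usually models such data as points of a manifold plus Gaussian noise in the ambient space \cite{GPVW12,FIKLN18}. At the scale of the noise this data is as high-dimensional as the sample size and $D$ allow. Once the noise accounts for a constant fraction of the clustering cost, and $k$ and $D$ are unbounded, none of the results above applies. If noise of the same magnitude were chosen by an adversary, the problem would be APX-hard even for a signal consisting of one point.

We ask whether clustering still has an approximation scheme when the noise is random. We show that it does for spherical Gaussian noise of any magnitude and in any dimension, provided that the average cluster has at least $n^\gamma$ points for some constant $\gamma>0$.

\subsection{Problem Definitions}

Fix $q=1$ for $k$-median or $q=2$ for $k$-means. For a probability measure $\mu$ on $\RR^D$ with finite second moment and a finite nonempty set $C\subseteq\RR^D$, let
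\[
\dist(x,C):=\min_{c\in C}\|x-c\|,\qquad
\cost(\mu,C):=\int \dist(x,C)^q\,d\mu(x),\qquad
\opt_k(\mu):=\min_{|C|\le k}\cost(\mu,C).
\]
Centers may be placed anywhere in $\RR^D$. We identify a finite point set $X$, possibly weighted, with the corresponding probability measure. For a continuous $\mu$ the problem is known as fixed-rate \emph{vector quantization}. Running times count arithmetic operations and draws of standard normal variables.

\begin{definition}[Flat noise]
A covariance matrix $\Sigma$ is \emph{$R$-flat} if $\tr\Sigma\ge R\|\Sigma\|$, where $\|\Sigma\|$ is its largest eigenvalue.
\end{definition}

Thus $\Sigma$ is $R$-flat if it is zero or if its \emph{effective rank} $\tr\Sigma/\|\Sigma\|$ is at least $R$. Every covariance matrix is $1$-flat, and $\sigma^2I_D$ is $D$-flat.

\subsection{Our Results}

Our algorithmic results hold for both $k$-median and $k$-means. The letter $f$ stands for a function of the indicated parameters only.

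\begin{theorem}\label{thm:spherical}
For all $\eps,\gamma\in(0,\frac12)$ and $d\ge1$ there is a deterministic algorithm with running time $n^{f(d,\eps,\gamma)}D$ and the following guarantee. Let $z_1,\dots,z_n\in\RR^D$ have doubling dimension at most $d$, let $\sigma\ge0$, and let $k\le n^{1-\gamma}$. Let $X$ consist of independent points $x_i\sim\cN(z_i,\sigma^2I_D)$. Given only $X$ and $k$, the algorithm returns at most $k$ centers whose cost is at most $(1+\eps)\opt_k(X)$ with probability at least $1-1/n$.
\end{theorem}

The algorithm is multi-swap local search. To our knowledge, no approximation scheme for unbounded $k$ and $D$ was known even when all $z_i$ coincide. The theorem extends to noise whose shape varies from point to point, such as noise in the normal spaces of a manifold.

\begin{theorem}\label{thm:flat}
There is $R=O(\eps^{-4}+\gamma^{-1})$ such that Theorem~\ref{thm:spherical}, with the same assumptions on $z_1,\dots,z_n$ and $k$, also holds for independent points $x_i\sim\cN(z_i,\Sigma_i)$ under two conditions: every $\Sigma_i$ is $R$-flat, and the numbers $\rho_i:=\sqrt{\tr\Sigma_i}$ satisfy $\max_i\rho_i\le n^{\gamma/4}\cdot\frac1n\sum_i\rho_i$.
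\end{theorem}

The bounds on $k$ and on $\max_i\rho_i$ serve only to compare the sample with its distribution. They are not needed if the distribution itself is to be clustered.

\begin{theorem}\label{thm:quant}
Let $\eps\in(0,\frac12)$, $d\ge1$ and $k\ge1$. Let $\mu=\sum_{j=1}^m w_j\,\cN(z_j,\Sigma_j)$ be an explicitly given mixture in $\RR^D$ such that one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item The means have doubling dimension at most $d$, and the $\Sigma_j$ are either all multiples of the identity or all $R$-flat, for a suitable $R=O(\eps^{-4})$.
\item We have $m\le 2^d$. The means and covariances are arbitrary.
\end{enumerate}
Then in time $(k+m)^{f(d,\eps)}\poly(D,\log(2/\min_jw_j))$ one can compute at most $k$ centers whose cost for $\mu$ is at most $(1+\eps)\opt_k(\mu)$ with probability $0.99$.
\end{theorem}

For $m=1$ this is an approximation scheme for quantizing a Gaussian vector of any dimension and covariance with any number of codewords. Finally, the flatness condition cannot be dropped from Theorem~\ref{thm:flat}. Noise in a single direction is harder than no noise and harder than noise in all directions.

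\begin{theorem}\label{thm:hard}
There are absolute constants $\eps_0>0$ and $d_0$ with the following property. Consider $k$-means with $k\le\sqrt n$ on independent points $x_i\sim\cN(z_i,\Sigma)$, given to polynomially many bits, where $z_1,\dots,z_n$ have doubling dimension at most $d_0$ and $\Sigma$ has rank one. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm computes a $(1+\eps_0)$-approximation with probability $2/3$ for all such $k$, $z_1,\dots,z_n$ and $\Sigma$.
\end{theorem}

Unlike the algorithms of \cite{DHPSY26}, ours are specific to Euclidean space and do not run in near linear time. We leave open whether Theorem~\ref{thm:spherical} holds for all $k\le n$.

\subsection{Technical Overview}

\paragraph{Good solutions are high-dimensional.}
It is tempting to denoise the data, restrict the centers to a doubling set, and apply \cite{DHPSY26}. This loses a constant factor, because good solutions fit the noise as well as the signal. Consider $k$-means for $\mu=\cN(0,I_D)$ and $k=2^D$. The centers $\{\pm\sqrt{2/\pi}\}^D$ have cost $(1-2/\pi)D<0.37D$. Now let $C$ have doubling dimension $o(D)$. Its points of norm at most $3\sqrt D$ are covered by $2^{o(D)}$ balls of radius $0.1\sqrt D$, and every ball of radius $0.9\sqrt D$ has measure $e^{-\Omega(D)}$. Hence $\cost(\mu,C)\ge(0.64-o(1))D$.

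\paragraph{Thinning.}
We show that the high-dimensional part of a solution is very redundant. Let $Z$ be the signal. Suppose we add to a solution $U$ a center $c$ that brings no point of $Z$ noticeably closer to the solution. The center can still help points whose noise carries them towards it. We prove that almost all of this gain comes from points for which $c$ is only \emph{slightly} better than $U$. The reason is that the region where $c$ is clearly better carries an expanding vector field along which the Gaussian density does not decrease. If the effective rank is high, nearly all of the relevant mass therefore lies at the margin of this region.

It follows that the individual gains of such centers add up to far more than their joint gain, as long as the latter is significant. An induction then shows that an $\eps$-fraction of them is nearly as good as all of them. The intuition comes from Zador's formula \cite{Zad82}, by which the optimal cost decays like $k^{-q/D}$ as $k\to\infty$. Our statement is not asymptotic, and it finds the smaller solution inside an \emph{arbitrary} given one. Near-ties of a similar kind appear as ``multiple valleys'' in Gaussian optimization \cite{Cha14}.

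\paragraph{Cells.}
We divide the space around $Z$ into cells whose diameter is comparable to their distance from $Z$, as in a Whitney decomposition. This adapts the ornaments of \cite{DHPSY26}. A set with few centers in each cell is doubling. In a cell with many centers, a constant number suffices for the signal, by the argument behind the proxy sets of \cite{DHPSY26}, and the others can be thinned. So every solution contains an almost equally good one that consists of a doubling part and a high-dimensional remainder, and the remainder is much smaller than the number of centers saved.

\paragraph{Local search.}
We thin both the optimum and the local optimum. Thinning the optimum shows that the local optimum has a center that is cheap to remove. By local optimality, the remainder of the optimum is then of little use to the local optimum. This lets us replace that remainder by centers of the local optimum and one center per cell. We arrive at two solutions with the \emph{same} high-dimensional part. Their symmetric difference is doubling, so they can be compared by the partitioning method of Friggstad, Rezapour and Salavatipour \cite{FRS19}. The set $Z$ appears only in the analysis.

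\subsection{Further Related Work}

Local search is an approximation scheme in doubling metrics \cite{FRS19}, and in fixed dimension and minor-free graphs \cite{CKM19}. Nearly tight running times in fixed dimension are given in \cite{CKSS26}. Cheng, Mo and Ding \cite{CMD26} compress the high-dimensional side of a partially doubling metric to a doubling set, using a grouping similar to our cells.

In high dimension, the known worst-case algorithms lose a constant factor, see for example \cite{ACC26}, or open more than $k$ centers \cite{MMSW16}. Near-optimal solutions can be found under stability or separation assumptions \cite{ABS10,CS17,AV18}. These assume a pronounced structure of $k$ clusters, which a noisy manifold need not have. For $k$-means on manifolds, Canas, Poggio and Rosasco \cite{CPR12} prove statistical rates, and Shah, Agrawal and Jaiswal \cite{SAJ26} give a fast seeding method. The smoothed analysis of Lloyd's method \cite{AMR11} bounds its running time, and not the quality of its output. The classical theory of quantization describes optimal quantizers as the rate or the block length tends to infinity; see the survey \cite{GN98}.

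\section{Preliminaries}\label{sec:prelim}

We assume that $1/\eps$ is a sufficiently large integer and prove ratios $1+O(\eps)$, which suffices after rescaling $\eps$. Constants hidden by $O(\cdot)$ are absolute. We write $a_+=\max\{a,0\}$, and $\ball(p,r)$ is the closed Euclidean ball. For $a,b\ge0$ we often use that $(a+O(\eps)b)^q\le a^q+O(\eps)(a^q+b^q)$.

The \emph{doubling dimension} $\ddim(Z)$ is the least $d$ such that every ball of the metric space $Z$ can be covered by $2^d$ balls of half its radius. Upper bounds on it are taken to be at least $1$. A set is \emph{$r$-separated} if its pairwise distances are at least $r$, and an \emph{$r$-net} is a maximal $r$-separated subset.

\begin{lemma}[\cite{GKL03,Tal04}]\label{lem:doubling}
Let $\ddim(Z)\le d$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\theta\in(0,\frac12]$, a $\theta r$-separated subset of $Z$ in a ball of radius $r$ has at most $\theta^{-O(d)}$ points.
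\item If $Z$ is finite and $\Delta>0$, there is a random partition of $Z$ into parts of diameter at most $\Delta$ that separates any $u,v\in Z$ with probability $O(d\|u-v\|/\Delta)$.
\end{enumerate}
\end{lemma}

The \emph{gain} of a center $c$ with respect to a solution $U$ is
\[
\gain(\mu,c\mid U):=\cost(\mu,U)-\cost(\mu,U\cup\{c\})=\int\big(\dist(x,U)^q-\|x-c\|^q\big)_+\,d\mu(x).
\]
It can only grow when centers are removed from $U$.

For a weighted set $X$ of $n$ points, the \emph{candidate set} $Y=Y(X)$ consists of the averages of all sequences of $\eps^{-2}$ points of $X$, with repetitions allowed. Thus $X\subseteq Y$ and $|Y|\le n^{1/\eps^2}$. The next two lemmas are standard; compare \cite{IKI94} and \cite{CKM19,CFS21}. They are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:candidates}
There is $F^*\subseteq Y$ with $|F^*|\le k$ and $\cost(X,F^*)\le(1+\eps)\opt_k(X)$.
\end{lemma}

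\begin{lemma}\label{lem:delete}
Let $U,V$ be finite nonempty sets and $1\le m\le|U|-|V|$. One can remove $m$ points of $U\setminus V$ from $U$ so that $\cost(X,U)$ grows by at most $\frac{8m}{|U|-|V|}\big(\cost(X,U)+\cost(X,V)\big)$.
\end{lemma}

\section{Thinning Center Sets under Flat Noise}\label{sec:thin}

In this section we work with distributions. The doubling dimension enters only in Section~\ref{sec:cells}.

\begin{definition}
For nonempty $Z\subseteq\RR^D$, a \emph{$(Z,R)$-mixture} is a mixture, finite or not, of Gaussians $\cN(z,\Sigma)$ with $z\in Z$ and $R$-flat $\Sigma$. We require it to have finite second moment.
\end{definition}

\begin{lemma}[Thinning]\label{lem:thin}
There is an integer $R_0=O(\eps^{-4})$ such that the following holds. Let $\mu$ be a $(Z,R_0)$-mixture, and let $A\subseteq C$ be finite nonempty sets with $\dist(z,A)\le(1+\eps)\dist(z,C)$ for all $z\in Z$. Then there is $B\subseteq C\setminus A$ with
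\[
|B|\le\eps|C\setminus A|\qquad\text{and}\qquad\cost(\mu,A\cup B)\le(1+O(\eps))\cost(\mu,C).
\]
\end{lemma}

We prepare the proof with two lemmas about a single center. The first says that if $c$ is not clearly better than $c_0$ at $z$, then the points where it is clearly better lie in a cone with apex $z$.

\begin{lemma}\label{lem:cone}
Let $z\ne c$ and $\|z-c_0\|\le(1+\eps)\|z-c\|$. There is a vector $v$ with $\|v\|\le1/\eps$ such that
\[
\ip{x-z}{v}\le-\|x-z\|\qquad\text{whenever}\qquad\|x-c_0\|\ge(1+3\eps)\|x-c\|.
\]
\end{lemma}

\begin{proof}
Let $a=\|z-c\|$ and $u=(c-c_0)+6\eps(c-z)$, so that $\|u\|\le(2+7\eps)a\le3a$. Take $x$ as in the statement and write $g=x-z$ and $r=\|x-c\|$. Expanding squares gives
\begin{align*}
2\ip{g}{c-c_0}&=\big(\|x-c_0\|^2-r^2\big)-\big(\|z-c_0\|^2-a^2\big)\ge6\eps r^2-3\eps a^2,\\
2\ip{g}{c-z}&=\|g\|^2+a^2-r^2.
\end{align*}
Hence $2\ip gu\ge3\eps a^2+6\eps\|g\|^2\ge6\eps a\|g\|$. The vector $v=-u/(3\eps a)$ is as required.
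\end{proof}

Let $\lambda:=(1+3\eps)^q$. The second lemma says that almost all of the gain of such a center disappears if its connection costs are multiplied by $\lambda$.

\begin{lemma}\label{lem:margin}
Let $\mu$ be a $(Z,R)$-mixture and $U$ a finite nonempty set. Let $c$ satisfy $\dist(z,U)\le(1+\eps)\|z-c\|$ for all $z\in Z$. Then
\[
\int\big(\dist(x,U)^q-\lambda\|x-c\|^q\big)_+\,d\mu(x)\le\frac{O(1)}{\eps^2R}\,\gain(\mu,c\mid U).
\]
\end{lemma}

\begin{proof}
Both sides are linear in $\mu$, so we may assume $\mu=\cN(z,\Sigma)$. Put
\[
\ell=\dist(x,U),\qquad r=\|x-c\|,\qquad w=(\ell^q-\lambda r^q)_+ .
\]
If $\Sigma=0$, then $x=z$ and $w=0$. If $z=c$, then $c\in U$ and again $w=0$. Otherwise let $c_0$ be a point of $U$ nearest to $z$, take $v$ from Lemma~\ref{lem:cone}, and define the vector field
\[
\Phi(x)=x-c+r\,v .
\]
We have $\|\Phi\|\le2r/\eps$. Where $w>0$ we have $\|x-c_0\|\ge\ell>(1+3\eps)r$, and therefore
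\begin{equation}\label{eq:inward}
\ip{x-z}{\Phi}\le\|x-z\|\,r-r\,\|x-z\|=0 .
\end{equation}

Write $x=z+T\xi$, where $T=\Sigma^{1/2}$ and $\xi$ is standard normal, and let $\sigma=\|T\|$. All derivatives are taken with respect to $\xi$. The functions $\ell$ and $r$ are $\sigma$-Lipschitz in $\xi$. The field $G=w\,T\Phi$ is locally Lipschitz, and it and its derivative grow polynomially. So Gaussian integration by parts \cite{Ste81} gives $\E\ip\xi G=\E\operatorname{div}G$. Since $T\Phi=T(z-c)+\Sigma\xi+rTv$, this and \eqref{eq:inward} yield
\begin{equation}\label{eq:stein}
0\ge\E\big[w\ip{x-z}{\Phi}\big]=\tr\Sigma\cdot\E[w]+\E\big[w\ip{\nabla r}{Tv}\big]+\E\ip{\nabla w}{T\Phi}.
\end{equation}
On $\{w=0\}$ we have $\nabla w=0$ almost everywhere. On $\{w>0\}$ we have $r\le\ell$ and $w\le\ell^q$, and almost everywhere $\|\nabla w\|=O(\sigma\ell^{q-1})$. Hence the last two terms of \eqref{eq:stein} have absolute value at most $O(\sigma^2/\eps)\,\E[\ell^q\mathbf 1_{w>0}]$. As $\tr\Sigma\ge R\sigma^2$, we obtain
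\[
\E[w]\le\frac{O(1)}{\eps R}\,\E\big[\ell^q\mathbf 1_{w>0}\big].
\]
Finally, on $\{w>0\}$ we have $\ell^q-r^q\ge(1-1/\lambda)\ell^q\ge\eps\ell^q$. Thus $\E[\ell^q\mathbf 1_{w>0}]\le\gain(\mu,c\mid U)/\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Choose $R_0$ so that the factor in Lemma~\ref{lem:margin} is at most $\eps^2/4$. For integers $i\ge0$ define the nonincreasing function
\[
\phi(i)=\min\{\cost(\mu,A\cup B)\colon B\subseteq C\setminus A,\ |B|\le i\},
\]
and let $B_i$ attain the minimum. Fix $i,m\ge0$ and put $U=A\cup B_i$. For every $x$,
\[
\dist(x,U)^q-\lambda\,\dist(x,A\cup B_m)^q\le\sum_{c\in B_m}\big(\dist(x,U)^q-\lambda\|x-c\|^q\big)_+ .
\]
Indeed, the left side is nonpositive if the point of $A\cup B_m$ nearest to $x$ lies in $A$, and otherwise it is at most one of the summands. Since $A\subseteq U$, every $c\in B_m$ satisfies the hypothesis of Lemma~\ref{lem:margin}. Also $\gain(\mu,c\mid U)\le\phi(i)-\phi(i+1)$. Integrating, we get
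\begin{equation}\label{eq:phi}
\phi(i)-\lambda\phi(m)\le\frac{\eps^2m}{4}\big(\phi(i)-\phi(i+1)\big).
\end{equation}

We prove by induction on $m$ that
\begin{equation}\label{eq:claim}
(1-\eps)\,\phi(\lfloor\eps m\rfloor)\le\lambda\,\phi(m).
\end{equation}
The lemma is the case $m=|C\setminus A|$. Let $j=\lfloor\eps m\rfloor$. If $j=0$, then $m<1/\eps$, and \eqref{eq:claim} follows from \eqref{eq:phi} with $i=0$.

If $j\ge1$, then $j<m\le2j/\eps$. Put $j'=\lfloor\eps j\rfloor\le j/2$. The induction hypothesis for $j$ gives $\phi(j')\le2\phi(j)$. Averaging \eqref{eq:phi} over $j'\le i<j$ and using $\phi(i)\ge\phi(j)$, we obtain
\[
\phi(j)-\lambda\phi(m)\le\frac{\eps^2m}{4}\cdot\frac{\phi(j')-\phi(j)}{j-j'}\le\frac{\eps j}{2}\cdot\frac{2\phi(j)}{j}=\eps\,\phi(j).\qedhere
\]
\end{proof}

\subsection{Combining Thinning with a Doubling Signal}\label{sec:cells}

Let $Z$ be closed with $\ddim(Z)\le d$. For every integer power $\delta$ of $2$, fix a $\delta$-net of $Z$. The \emph{scale} of a point $c\notin Z$ is the power $\delta$ with $\delta/2<\dist(c,Z)\le\delta$. Its \emph{anchor} is a nearest point $p$ of the $\delta$-net, with ties broken in a fixed way. A \emph{cell} is the set of all points with a given scale $\delta$ and anchor $p$. It is contained in $\ball(p,2\delta)$. Points of $Z$ belong to no cell.

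\begin{definition}
Let $M\ge1$. A finite set $C$ is \emph{$M$-sparse} if it has at most $M$ points in every cell. Its \emph{crowded part} $H_M(C)$ consists of its points in those cells that contain more than $M$ points of $C$.
\end{definition}

\begin{lemma}\label{lem:sparse}
Let $A$ be an $M$-sparse set inside a ball of radius $r$, and let $\theta\in(0,\frac12]$.
\begin{enumerate}[label=(\alph*),nosep]
\item At most $M\theta^{-O(d)}$ points of $A$ have distance at least $\theta r$ from $Z$.
\item Every $\theta r$-separated subset of $A$ has at most $M\theta^{-O(d)}$ points.
\end{enumerate}
Consequently, every $M$-sparse set has doubling dimension $O(d+\log M)$.
\end{lemma}

\begin{proof}
The points in (a) have scale at least $\theta r$. Their distances from $Z$ differ by at most $2r$, so any two of their scales satisfy $\delta'/2<\delta+2r\le(1+2/\theta)\delta$. Hence $O(\log(1/\theta))$ scales occur. The anchors that occur at scale $\delta$ are $\delta$-separated and lie in a ball of radius $r+2\delta\le(2+1/\theta)\delta$. By Lemma~\ref{lem:doubling}(a) there are $\theta^{-O(d)}$ of them. This proves (a).

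For (b), apply (a) with $\theta/4$. The remaining points of the subset are within $\theta r/4$ of $Z$. Their nearest points in $Z$ are $\theta r/2$-separated and lie in a ball of radius $2r$, so there are $\theta^{-O(d)}$ of them. The last claim follows from (b) with $\theta=\frac12$.
\end{proof}

\begin{lemma}[Thinning crowded cells]\label{lem:crowded}
There is $M_0=\eps^{-O(d)}$ such that the following holds for all $M\ge M_0$. Let $\mu$ be a $(Z,R_0)$-mixture, $C$ a finite nonempty set and $H=H_M(C)$. Then there is $B\subseteq H$ with
\[
|B|\le2\eps|H|\qquad\text{and}\qquad\cost\big(\mu,(C\setminus H)\cup B\big)\le(1+O(\eps))\cost(\mu,C).
\]
\end{lemma}

\begin{proof}
Let $W$ be a cell that meets $H$, with scale $\delta$ and anchor $p$. Take an $(\eps\delta/4)$-net of $Z\cap\ball(p,8\delta/\eps)$. For each net point choose a nearest point of $C\cap W$, and let $P_W$ be the set of chosen points. Then $|P_W|\le\eps^{-O(d)}$, and we choose $M_0$ so that this bound is at most $\eps M_0$.

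We claim that $\dist(z,P_W)\le(1+\eps)\dist(z,C\cap W)$ for all $z\in Z$. If $z\in\ball(p,8\delta/\eps)$, the additive error is at most $\eps\delta/2$, while $\dist(z,C\cap W)>\delta/2$. Otherwise the additive error is at most $\diam(W)\le4\delta$, while $\dist(z,C\cap W)\ge4\delta/\eps$.

Let $P=\bigcup_WP_W$, so that $|P|\le\eps|H|$. By the claim, Lemma~\ref{lem:thin} applies to $A=(C\setminus H)\cup P$. It selects at most $\eps|H|$ further points of $H$. Together with $P$, they form $B$.
\end{proof}

\section{A Partition for Pairs of Solutions}\label{sec:partition}

The next lemma will supply the test swaps for local search. It is a variant of the partitioning scheme of Friggstad et al.\ \cite{FRS19}, from which we take the filtering of centers, the pairs that are kept together and the random partition. The statement does not mention clients. We include a proof of the form that we need. Below, $S\triangle J$ is the set obtained from $S$ by closing $S\cap J$ and opening $Q\cap J$.

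\begin{lemma}\label{lem:partition}
Let $S,Q$ be disjoint finite sets with $\ddim(S\cup Q)\le d'$. There is a random partition of $S\cup Q$ into blocks of size at most $s_0=(d'\eps^{-1/\eps})^{O(d')}$ with the following properties for all $a\in S$ and $b\in Q$, where $u=\|a-b\|$.
\begin{enumerate}[label=(\roman*),nosep]
\item We always have $\dist(a,S\triangle J)\le4u$ for every union of blocks $J$.
\item With probability $1-O(\eps)$ there is a block $P$ such that every union of blocks $J$ satisfies
\[
\dist(b,S\triangle J)\le4\eps u\ \text{ if }P\subseteq J,\qquad\qquad
\dist(a,S\triangle J)\le4\eps u\ \text{ if }P\not\subseteq J.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $S$ or $Q$ is empty, take singletons. Otherwise let $h(v)=\max\{\dist(v,S),\dist(v,Q)\}$. This function is $1$-Lipschitz, and for $v\in S\cup Q$ it is the distance from $v$ to the other side.

\paragraph{Pairs.}
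Call $(v,v')\in S\times Q$ \emph{tight} if $\|v-v'\|\le2\min\{h(v),h(v')\}$, and fix a maximal matching of tight pairs. Given $v=v_0\in S\cup Q$, let $v_{i+1}$ be a point on the other side nearest to $v_i$. Then $h(v_{i+1})\le h(v_i)=\|v_i-v_{i+1}\|$, and $h(v_{i+1})<h(v_i)/2$ unless $v_i,v_{i+1}$ form a tight pair. So we reach a tight pair whose ends are within $2h(v)$ of $v$ and have $h$-value at most $h(v)$. One of these ends is matched. Hence both ends of some matched pair are within $4h(v)$ of $v$.

Each matched pair will lie in one block, so one of its ends belongs to $S\triangle J$. Therefore
\begin{equation}\label{eq:open}
\dist(v,S\triangle J)\le4h(v)\qquad\text{for all }v\in S\cup Q\text{ and all unions of blocks }J.
\end{equation}
Since $h(a)\le u$, this gives (i).

\paragraph{Markers.}
Scan $S\cup Q$ in any order. Declare $v$ a \emph{marker} unless an earlier marker on the same side is within $\eps h(v)$ of $v$. Then every $v$ has a marker $\bar v$ on its side with $\|v-\bar v\|\le\eps h(v)$. Two markers $v,v'$ on the same side have distance at least $\eps\min\{h(v),h(v')\}$.

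\paragraph{Regions.}
Let $\beta=\eps^{-1/\eps}$ and let $\zeta$ be uniform in $[0,1)$. The \emph{level} of $v$ is $\lfloor\log_\beta h(v)+\zeta\rfloor$. On each level $h$ takes values in an interval $[h_0,\beta h_0)$. We partition the level into \emph{regions} by Lemma~\ref{lem:doubling}(b) with $\Delta=d'\beta h_0/\eps^2$. By Lemma~\ref{lem:doubling}(a), a region contains at most $(d'\beta)^{O(d')}$ markers.

Call $v,v'$ \emph{near} if $\|v-v'\|\le(3/\eps)\min\{h(v),h(v')\}$. In this case $h(v)$ and $h(v')$ differ by a factor of at most $1+3/\eps\le\eps^{-2}$, so the levels differ with probability at most $2\eps$. If the levels agree, then $\|v-v'\|\le3\beta h_0/\eps$. Thus near points lie in different regions with probability $O(\eps)$.

\paragraph{Blocks.}
A \emph{unit} is a matched pair or an unmatched point. Assign each unit that contains a marker to the region of one of its markers. The units assigned to one region form a block, and every other unit is a block by itself. The size bound follows.

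It remains to prove (ii). If $h(a)\le\eps u$, let $P$ be the block of $b$. If $h(b)\le\eps u$, let $P$ be the block of $a$. In both cases one of the two required distances is zero and the other is bounded by \eqref{eq:open}.

Otherwise $h(a),h(b)\in(\eps u,u]$. Then $\|\bar a-\bar b\|\le(1+2\eps)u$ and $h(\bar a),h(\bar b)\ge(1-\eps)\eps u$, so $\bar a$ and $\bar b$ are near. Each of them is also near its partner, if it has one. With probability $1-O(\eps)$ all these points lie in one region, and then $\bar a$ and $\bar b$ lie in one block $P$. If $P\subseteq J$, then $\bar b\in S\triangle J$, and otherwise $\bar a\in S\triangle J$.
\end{proof}

\section{$k$-Median and $k$-Means on Faithful Instances}\label{sec:ls}

We now isolate a deterministic property of the input under which local search is an approximation scheme.

\begin{definition}[Faithful instance]
Given $k$ and $\eps$, a weighted point set $X$ is \emph{faithful} to a measure $\mu$ if
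\[
|\cost(X,C)-\cost(\mu,C)|\le\eps\cost(\mu,C)\qquad\text{for all }C\subseteq Y(X)\text{ with }1\le|C|\le k.
\]
\end{definition}

\begin{theorem}\label{thm:ls}
There is $s^*=2^{O((d/\eps)\log^2(d/\eps))}$ such that the following holds. Let $X$ be a set of $n\ge2$ points with weights at least $w_{\min}$. Suppose that $X$ is faithful to a $(Z,R_0)$-mixture, where $Z$ is closed and $\ddim(Z)\le d$. Then Algorithm~\ref{alg} with swap size $s\ge s^*$ returns a $(1+O(\eps))$-approximation in time $n^{O(s/\eps^2)}D\log(2/w_{\min})$.
\end{theorem}

\subsection{Structural Lemmas}

Let $X$ be as in the theorem, and omit it from $\cost$ and $\gain$. A set $L\subseteq Y$ of size $k$ is \emph{$s$-locally optimal} if
\begin{equation}\label{eq:local}
\cost(L')\ge(1-\eps/k)\cost(L)\qquad\text{for all }L'\subseteq Y\text{ with }1\le|L'|\le k\text{ and }|L'\setminus L|\le s.
\end{equation}
The first lemma modifies the local and the global optimum until they differ in a doubling set.

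\begin{lemma}[Good comparison solution]\label{lem:compare}
Let $L$ be $1$-locally optimal and $\Gamma=\cost(L)$. There are nonempty sets $L^\circ\subseteq L$ and $F\subseteq Y$ with $|F|\le k$ such that
\[
\cost(L^\circ)\le(1+O(\eps))\Gamma,\qquad\cost(F)\le\opt_k(X)+O(\eps)\Gamma,\qquad\ddim(L^\circ\triangle F)=O(d\log(1/\eps)).
\]
\end{lemma}

\begin{proof}
Take $F^*$ from Lemma~\ref{lem:candidates}. Let $M_1=\eps^{-O(d)}$ be a threshold with $M_1\ge M_0$, to be fixed in Step~2. Put
\[
H=H_{M_0}(L),\qquad A=L\setminus H,\qquad H^*=H_{M_1}(F^*),\qquad A^*=F^*\setminus H^*.
\]
By Lemma~\ref{lem:crowded} and faithfulness there are $B\subseteq H$ and $B^*\subseteq H^*$ with $|B|\le2\eps|H|$ and $|B^*|\le2\eps|H^*|$ such that $L^\circ=A\cup B$ and $F^\circ=A^*\cup B^*$ satisfy
\begin{equation}\label{eq:thinned}
\cost(L^\circ)\le(1+O(\eps))\Gamma,\qquad\cost(F^\circ)\le\opt_k(X)+O(\eps)\Gamma.
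\end{equation}

\paragraph{Step 1: $B^*$ is of little use to $L$.}
We show that
\begin{equation}\label{eq:useless}
\sum_{b\in B^*}\gain(b\mid L)=O(\eps)\Gamma.
\end{equation}
We may assume $H^*\ne\emptyset$. Then $|L|-|F^\circ|\ge|H^*|/2>0$. By Lemma~\ref{lem:delete} with $U=L$, $V=F^\circ$ and $m=1$, some $a_0\in L$ has $\cost(L\setminus\{a_0\})\le\Gamma+O(\Gamma)/|H^*|$. For $b\in B^*$, local optimality gives
\[
(1-\eps/k)\Gamma\le\cost\big((L\setminus\{a_0\})\cup\{b\}\big)\le\cost(L\setminus\{a_0\})-\gain(b\mid L).
\]
So $\gain(b\mid L)\le O(\Gamma)/|H^*|+\eps\Gamma/k$. Summing over $B^*$ proves \eqref{eq:useless}.

\paragraph{Step 2: Replacing $B^*$.}
Let $W$ be a cell that meets $H^*$, with scale $\delta$ and anchor $p$, and put $A_W=A\cap\ball(p,\delta/\eps)$. Let $K_W$ consist of
\begin{itemize}[nosep]
\item one point of $F^*\cap W$,
\item all points of $A_W$ at distance at least $\delta/4$ from $Z$, and
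\item an $\eps\delta$-net of $A_W$.
\end{itemize}
Since $A$ is $M_0$-sparse, Lemma~\ref{lem:sparse} gives $|K_W|\le M_0\eps^{-O(d)}$. This bound does not depend on $M_1$, and we choose $M_1$ at least as large. Then $K=\bigcup_WK_W$ has size at most $|H^*|$. Hence
\[
F_1:=A^*\cup K\cup B\qquad\text{satisfies}\qquad|F_1|\le k+|B|.
\]

We claim that for all $a\in A$ and $b\in B^*\cap W$, the set $K_W$ contains a point within $8\eps\|a-b\|$ of $a$ or of $b$. If $a\notin A_W$, then $\|a-b\|\ge\delta/(2\eps)$, and the chosen point of $W$ is within $4\delta$ of $b$. If $a\in A_W$ and $\dist(a,Z)\ge\delta/4$, then $a\in K_W$. In the remaining case $\|a-b\|\ge\dist(b,Z)-\dist(a,Z)>\delta/4$, and a net point is within $\eps\delta$ of $a$.

Consider $x\in X$, with nearest centers $a\in L^\circ$ and $b\in F^\circ$. If $b\in A^*$, then $\dist(x,F_1)\le\dist(x,F^\circ)$. If $b\in B^*$, then either $a\in B\subseteq F_1$ or the claim applies. In both cases
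\[
\dist(x,F_1)\le(1+O(\eps))\max\{\|x-a\|,\|x-b\|\}.
\]
Moreover,
\[
\max\{\|x-a\|,\|x-b\|\}^q\le\dist(x,F^\circ)^q+\big(\dist(x,L^\circ)^q-\dist(x,L)^q\big)+\big(\dist(x,L)^q-\|x-b\|^q\big)_+ ,
\]
where all three terms are nonnegative. We sum over $x$ and use \eqref{eq:thinned} and \eqref{eq:useless}:
\[
\cost(F_1)\le(1+O(\eps))\Big(\cost(F^\circ)+\cost(L^\circ)-\Gamma+\sum_{b\in B^*}\gain(b\mid L)\Big)\le\opt_k(X)+O(\eps)\Gamma .
\]

\paragraph{Step 3: Restoring the number of centers.}
If $|F_1|\le k$, let $F=F_1$. Otherwise let $m=|F_1|-k\le2\eps|H|$. Since $|L^\circ|\le k-|H|/2$, we have $|F_1|-|L^\circ|\ge m+|H|/2$. By Lemma~\ref{lem:delete} we can remove $m$ points of $F_1\setminus L^\circ$ from $F_1$ at a cost of $O(\eps)\Gamma$. Let $F$ be the result.

In both cases $B\subseteq F\cap L^\circ$, so $L^\circ\triangle F\subseteq A\cup A^*\cup K$. The set $K\setminus A$ has at most one point in each cell. Thus $L^\circ\triangle F$ is $(M_0+M_1+1)$-sparse, and Lemma~\ref{lem:sparse} bounds its doubling dimension.
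\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $L$ be $s$-locally optimal. Let $L^\circ\subseteq L$ and $F\subseteq Y$ be nonempty, with $|F|\le k$ and $\ddim(L^\circ\triangle F)\le d'$. If $s\ge s_0(2s_0+1)$, where $s_0$ is the bound of Lemma~\ref{lem:partition}, then
\[
\cost(L)\le\cost(F)+\big(\cost(L^\circ)-\cost(L)\big)+O(\eps)\big(\cost(L^\circ)+\cost(F)\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:partition} to $S=L^\circ\setminus F$ and $Q=F\setminus L^\circ$.

\paragraph{The swaps.}
We form \emph{items} of two kinds. Each block $P$ is an item that closes $P\cap S$ and opens $P\cap Q$. Each point of $L\setminus L^\circ$ is an item that closes this point. The \emph{excess} of an item is the number of centers it opens minus the number it closes. The excesses lie in $[-s_0,s_0]$ and add up to $|F|-k\le0$. Add dummy items of excess $1$ until the sum is zero.

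We can order the items so that all partial sums lie in $[-s_0,s_0]$: take an item of nonpositive excess when the current sum is nonnegative, and one of positive excess otherwise. If there are more than $2s_0+1$ items, two of the first $2s_0+2$ partial sums agree. We split off the items between them, which have total excess zero, and repeat. After the dummies are discarded, we have a partition of the items into at most $2k$ nonempty \emph{groups}, each with at most $2s_0+1$ items and nonpositive total excess.

For a group $g$, obtain $L_g$ from $L$ by first closing and then opening the centers that $g$ prescribes. Then $|L_g|\le k$ and $|L_g\setminus L|\le s$. If $J$ is the union of the blocks in $g$, then
\[
L_g\supseteq(L^\circ\cap F)\cup(S\triangle J).
\]
This set is nonempty, by Lemma~\ref{lem:partition}(i) in the case $L^\circ\cap F=\emptyset$. So \eqref{eq:local} gives
\begin{equation}\label{eq:sum}
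\sum_g\big(\cost(L_g)-\cost(L)\big)\ge-2\eps\cost(L).
\end{equation}

\paragraph{The contribution of one client.}
Fix $x\in X$, with nearest centers $a\in L^\circ$ and $b\in F$. Put $\ell=\dist(x,L)$, $\ell_\circ=\|x-a\|\ge\ell$, $o=\|x-b\|$ and $u=\|a-b\|\le\ell_\circ+o$. Let $\Delta_g=\dist(x,L_g)^q-\ell^q$. At most one group closes a fixed nearest center of $x$ in $L$, so at most one $\Delta_g$ is positive. We claim that
\begin{equation}\label{eq:client}
\E\sum_g\Delta_g\le(o^q-\ell^q)+(\ell_\circ^q-\ell^q)+O(\eps)(\ell_\circ^q+o^q).
\end{equation}

If $b\in L^\circ$, then $o\ge\ell$ and $b$ lies in every $L_g$. The sum is then at most $o^q-\ell^q$.

Now let $b\in Q$. Call the partition \emph{good} if some group $g_1$ has $\dist(x,L_{g_1})\le o+4\eps u$ and all other groups have $\dist(x,L_g)\le\ell_\circ+4\eps u$. For a good partition,
\[
\sum_g\Delta_g\le\big((o+4\eps u)^q-\ell^q\big)+\big((\ell_\circ+4\eps u)^q-\ell^q\big),
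\]
which is within the bound \eqref{eq:client}. If $a\in F$, then $a$ lies in every $L_g$. The partition is then always good, with $g_1$ the group that opens $b$. If $a\in S$, it is good with probability $1-O(\eps)$ by Lemma~\ref{lem:partition}(ii). When it is not, Lemma~\ref{lem:partition}(i) bounds the sum by $(\ell_\circ+4u)^q=O(\ell_\circ^q+o^q)$. This proves \eqref{eq:client}.

Summing \eqref{eq:client} over $x$ and comparing with \eqref{eq:sum} completes the proof.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg} is multi-swap local search over the candidate set $Y$. It does not use $Z$ or $\mu$.

\begin{algorithm}[ht]
\caption{Local search}\label{alg}
\DontPrintSemicolon
\KwIn{weighted set $X\subseteq\RR^D$, number of centers $k$, precision $\eps$, swap size $s$}
\lIf{$X$ has at most $k$ distinct points}{\Return these points}
let $Y$ be the set of averages of all sequences of $\eps^{-2}$ points of $X$\;
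let $L$ be the first $k$ points of a farthest-first traversal of $X$\;
\While{some $L'\subseteq Y$ has $|L'|=k$, $|L'\setminus L|\le s$ and $\cost(L')<(1-\eps/k)\cost(L)$}{
$L\gets L'$\;
}
\Return $L$
\end{algorithm}

\subsubsection{Proof of Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:ls} (correctness)]
We may assume that $X$ has more than $k$ distinct points. The output $L$ satisfies \eqref{eq:local}, since a set with fewer than $k$ points can be padded with points of $L$. Take $L^\circ$ and $F$ from Lemma~\ref{lem:compare}. For $d'=O(d\log(1/\eps))$, the swap size required in Lemma~\ref{lem:exchange} is $2^{O((d/\eps)\log^2(d/\eps))}$. That lemma gives $\cost(L)\le\opt_k(X)+O(\eps)\cost(L)$, and the claim follows by rearranging.
\end{proof}

\subsubsection{Time Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:ls} (time complexity)]
Let $r$ be the largest distance from a point of $X$ to the initial solution. Its cost is at most $r^q$. As in \cite{Gon85}, the set $X$ contains $k+1$ points with pairwise distances at least $r$, so $\opt_k(X)\ge w_{\min}(r/2)^q$. Hence there are $O((k/\eps)\log(2/w_{\min}))$ iterations. Each of them evaluates $(k|Y|)^{O(s)}=n^{O(s/\eps^2)}$ solutions, in time $O(nkD)$ each.
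\end{proof}

\section{Noisy Doubling Sets and Gaussian Mixtures}\label{sec:apps}

It remains to show that samples are faithful. We need an upper bound on the sampling error and a lower bound on the cost. The first is a sample compression argument in the sense of \cite{LW86}. We use the fact that a $K$-Lipschitz function of a standard normal vector has variance at most $K^2$ and deviates from its mean by more than $uK$ with probability at most $2e^{-u^2/2}$ \cite{BLM13}.

\begin{lemma}\label{lem:sample}
Let $x_i\sim\cN(z_i,\Sigma_i)$, $i\in[n]$, be independent, where $n\ge2$, and let $Y$ be their candidate set. For nonempty $G\subseteq[n]$, let $X_G$ be the uniform measure on $(x_i)_{i\in G}$, let $\mu_G$ be the average of their laws, and let $\rho=\max_{i\in G}\sqrt{\tr\Sigma_i}$. Fix a finite nonempty set $C_0$. With probability at least $1-n^{-2}$,
\[
\big|\cost(X_G,C)^{1/q}-\cost(\mu_G,C)^{1/q}\big|=O\Big(\frac\rho\eps\sqrt{\frac{k\log n}{|G|}}\Big)
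\]
holds for $C=C_0$ and for all $C\subseteq Y$ with $1\le|C|\le k$.
\end{lemma}

\begin{proof}
For $y=(y_1,\dots,y_n)$ let $r_C(y)=\big(|G|^{-1}\sum_{i\in G}\dist(y_i,C)^q\big)^{1/q}$. Then
\begin{equation}\label{eq:lip}
|r_C(y)-r_C(y')|\le\Big(\frac1{|G|}\sum_{i\in G}\|y_i-y_i'\|^2\Big)^{1/2}.
\end{equation}
So for fixed $C$, the variable $r_C(x)$ is a $K$-Lipschitz function of a standard normal vector, with $K=\rho/\sqrt{|G|}$. By the variance bound, its mean is within $K$ of $(\E\,r_C(x)^q)^{1/q}=\cost(\mu_G,C)^{1/q}$. Hence
\begin{equation}\label{eq:conc}
\Pr\big[\,|r_C(x)-\cost(\mu_G,C)^{1/q}|>(1+u)K\,\big]\le2e^{-u^2/2}.
\end{equation}

A sequence $I$ of $k/\eps^2$ indices defines a set $C_I$ of at most $k$ averages, and every $C\subseteq Y$ with $1\le|C|\le k$ arises in this way. Let $x'$ be an independent copy of $x$. Obtain $x^I$ from $x$ by replacing $x_i$ with $x_i'$ for all $i$ in $I$. Then $x^I$ has the law of $x$ and is independent of $C_I$, so \eqref{eq:conc} applies to $r_{C_I}(x^I)$.

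Take a union bound over $C_0$ and the $n^{k/\eps^2}$ sequences, with a suitable $u=O(\eps^{-1}\sqrt{k\log n})$. It fails with probability at most $n^{-3}$. Except with probability $n^{-3}$, we also have $\|x_i-x_i'\|=O(\rho\sqrt{\log n})$ for all $i\in G$. Then \eqref{eq:lip} gives $|r_{C_I}(x)-r_{C_I}(x^I)|=O(K\eps^{-1}\sqrt{k\log n})$ for all $I$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $x\sim\cN(z,\Sigma)$, where $\Sigma$ is $R$-flat and $R\ge1$. Every set $C$ of at most $k$ points satisfies $\E\,\dist(x,C)\ge\frac14(2k)^{-1/R}\sqrt{\tr\Sigma}$.
\end{lemma}

\begin{proof}
We may assume $\rho^2=\tr\Sigma>0$. The eigenvalues $\sigma_j^2$ of $\Sigma$ lie in $[0,\rho^2/R]$ and add up to $\rho^2$. For every point $c$ and $\theta>0$, concavity of the logarithm gives
\[
\E\,e^{-\theta\|x-c\|^2}\le\prod_j(1+2\theta\sigma_j^2)^{-1/2}\le(1+2\theta\rho^2/R)^{-R/2}.
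\]
Take $u=\frac12(2k)^{-1/R}$ and $\theta=R/(2u^2\rho^2)$. By Markov's inequality, $\Pr[\|x-c\|\le u\rho]\le(\sqrt e\,u)^R\le1/(2k)$. So $\dist(x,C)>u\rho$ with probability at least $\frac12$.
\end{proof}

\subsection{Clustering a Noisy Sample}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $R=\max\{R_0,8/\gamma\}$, $Z=\{z_1,\dots,z_n\}$ and $\bar\rho=\frac1n\sum_i\rho_i$. The average $\mu$ of the laws of the $x_i$ is a $(Z,R_0)$-mixture. By Lemma~\ref{lem:lower} and Jensen's inequality, $\cost(\mu,C)^{1/q}\ge\frac18n^{-\gamma/8}\bar\rho$ whenever $|C|\le k$. The error in Lemma~\ref{lem:sample} for $G=[n]$ is $O(\eps^{-1}n^{-\gamma/4}\sqrt{\log n})\,\bar\rho$. So if $n$ exceeds some $n_0(\eps,\gamma)$, then $X$ is faithful to $\mu$ with probability at least $1-n^{-2}$, and Theorem~\ref{thm:ls} applies.

We run the algorithm with $s\ge n_0$. For $n\le n_0$ the guarantee then follows directly from \eqref{eq:local} and Lemma~\ref{lem:candidates}.
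\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spherical}]
For $D\ge R$ this is a special case of Theorem~\ref{thm:flat}. For $D<R$ take $Z=\RR^D$, which has doubling dimension $O(R)$. Then $X$ is a $(Z,R_0)$-mixture of point masses and is faithful to itself, so Theorem~\ref{thm:ls} applies.
\end{proof}

\subsection{Quantizing a Gaussian Mixture}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
We take $R=R_0$ and first show that $\mu$ is a $(Z,R_0)$-mixture for a closed set $Z$ with $\ddim(Z)=O(d+R_0)$. If $D<R_0$, take $Z=\RR^D$ and view $\mu$ as a mixture of point masses. So let $D\ge R_0$. In case (a), take the set of means.

In case (b), obtain $\Sigma_j'$ from $\Sigma_j$ by capping all eigenvalues at the $R_0$-th largest one. Then $\Sigma_j'$ is $R_0$-flat, and $\Sigma_j''=\Sigma_j-\Sigma_j'$ is positive semidefinite of rank less than $R_0$. The law $\cN(z_j,\Sigma_j)$ is the mixture of the laws $\cN(z,\Sigma_j')$ over $z\sim\cN(z_j,\Sigma_j'')$. We can therefore take $Z$ to be a union of $m$ affine subspaces of dimension less than $R_0$. Its doubling dimension is $O(R_0+\log m)$.

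Draw $n_0$ points from each component, and give weight $w_j/n_0$ to those from component $j$. Call the resulting set $X$. Let $C_0$ be an optimal solution for $\mu$. Apply Lemma~\ref{lem:sample} to each component, together with Lemma~\ref{lem:lower} for $R=1$. On each component the relative error is $O(\eps^{-1}k^{3/2}\sqrt{\log(mn_0)/n_0})$. Hence for a suitable $n_0=((k+m)/\eps)^{O(1)}$, with probability $0.99$, the set $X$ is faithful to $\mu$ and $\cost(X,C_0)\le(1+\eps)\opt_k(\mu)$. By Theorem~\ref{thm:ls}, the output $L$ of Algorithm~\ref{alg} then satisfies
\[
\cost(\mu,L)\le(1+O(\eps))\cost(X,L)\le(1+O(\eps))\cost(X,C_0)\le(1+O(\eps))\opt_k(\mu).
\]
The running time follows from the same theorem.
\end{proof}

\section{Hardness under Noise of Rank One}\label{sec:hard}

The idea is to spread a hard instance along a line, which makes it doubling, and to let the noise smear it back together.

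We use the following theorem of Petrank \cite{Pet94}. There are constants $b\ge2$ and $\eta>0$ such that, given triples on $3m$ elements with each element in at most $b$ triples, it is NP-hard to distinguish two cases. In the \emph{yes} case there are $m$ disjoint triples. In the \emph{no} case every family of disjoint triples has size at most $(1-\eta)m$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Asymptotic notation refers to $m\to\infty$. Add singleton sets until every element lies in exactly $b$ sets. In the no case, a family of $\alpha m$ sets covers at most a fraction
\[
\psi(\alpha)=\min\{\alpha,\ (2\alpha+1-\eta)/3\}
\]
of the elements. Indeed, each set outside a maximal subfamily of disjoint triples adds at most two elements to the union of that subfamily. The function $\psi$ is increasing and concave.

\paragraph{The vectors.}
Create $m$ coordinates for each set, called its \emph{copies}. For every element and every choice of one copy of each of its $b$ sets, form the indicator vector of these $b$ coordinates. This gives a list $h_0,\dots,h_{N-1}$ with $N=3m^{b+1}$. Any two distinct coordinates are both in the support of at most $3m^{b-2}$ of these vectors.

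In the no case, a set $U$ of coordinates meets the supports of at most a fraction $\psi(|U|/m^2)$ of the vectors. To see this, pick one random copy of each set independently, and consider the sets whose chosen copy is in $U$. Their expected number is $|U|/m$, and the expected fraction of elements they cover is the fraction in question. Now apply Jensen's inequality.

Let $\Lambda=N^7$ and $k=m^2\lceil\Lambda/\sqrt2\rceil$. Let $\nu$ be the law of $(y,h)$, where $y$ is uniform in $[0,\Lambda]$ and $h$ is an independent uniform member of the list.

\paragraph{The yes case.}
Let $C_0$ consist of the centers $((i-\frac12)\sqrt2,\,e_u)$, where $1\le i\le\lceil\Lambda/\sqrt2\rceil$ and $e_u$ is the unit vector of a copy of one of the $m$ disjoint triples. Then $|C_0|=k$ and
\begin{equation}\label{eq:yes}
\cost(\nu,C_0)\le(b-1)+\tfrac16+o(1)=b-\tfrac56+o(1).
\end{equation}

\paragraph{The no case.}
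Fix any $k$ centers. The \emph{saving} of a center $(y_c,c)$ at the point $(y,h)$ is
\[
\big(b-\tfrac12-\|h-c\|^2-(y-y_c)^2\big)_+=\big(2\ip hc-\|c\|^2-\tfrac12-(y-y_c)^2\big)_+ .
\]
Let $S(y,h)$ be the largest saving of a center. The point $(y,h)$ pays at least $b-\frac12-S(y,h)$.

Centers with $\|c\|>2\sqrt b$ save nothing. Let $\delta=m^{-1/5}$. Every other center has $O(\delta^{-2})$ coordinates of value at least $\delta$. Call $h$ \emph{exceptional} for this center if its support contains two of them. This holds for a fraction $O(\delta^{-4}m^{-3})$ of the vectors. A saving is at most $b$ and vanishes for $|y-y_c|>\sqrt b$. So all exceptional vectors of all centers contribute $O(k\delta^{-4}m^{-3}/\Lambda)=o(1)$ to $\E_\nu S$.

Let $h$ be not exceptional. Let $u(c)$ be the index of a largest coordinate of $c$, and let $v$ maximize $c_v$ over the support of $h$. Then $\ip hc\le c_v+b\delta$. We always have $2c_v-\|c\|^2\le1$. If $h_{u(c)}=0$, then $2c_v-\|c\|^2\le\frac12$, since either $c_v\le0$ or $\|c\|^2\ge2c_v^2$. The saving is therefore at most
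\[
2b\delta+h_{u(c)}\big(\tfrac12-(y-y_c)^2\big)_+ .
\]
For $\theta\in(0,\frac12)$, the last term exceeds $\theta$ for some center only if the support of $h$ meets $U_{y,\theta}=\{u(c)\colon(y-y_c)^2<\frac12-\theta\}$. We have
\[
\E_y|U_{y,\theta}|\le\frac{2k\sqrt{1/2-\theta}}{\Lambda}=(1+o(1))\,m^2\sqrt{1-2\theta}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:no}
\E_\nu S\le\int_0^{1/2}\psi\big(\sqrt{1-2\theta}\big)\,d\theta+o(1)=\int_0^1\alpha\,\psi(\alpha)\,d\alpha+o(1)=\tfrac13-\eta'+o(1).
\end{equation}
Here $\eta'>0$ is a constant, because $\psi(\alpha)<\alpha$ for $\alpha>1-\eta$. So the cost is at least $b-\frac56+\eta'-o(1)$.

\paragraph{Signal and noise.}
Let $z_j=(j,h_{j\bmod N})$ for $1\le j\le\Lambda$. Since $|j-j'|\le\|z_j-z_{j'}\|\le\sqrt{1+2b}\,|j-j'|$, these points have constant doubling dimension. Add Gaussian noise of standard deviation $\sigma=N^2$ to the first coordinate, and let $\mu$ be the average of the resulting laws.

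Given $j\bmod N$, the density of the first coordinate is an average of $\Lambda/N$ Gaussian densities whose means are spaced $N$ apart. Comparing the sum with an integral bounds it by $\frac N\Lambda(\frac1N+\frac1\sigma)$. Thus $\mu\le(1+1/N)\nu$ on $\{0\le y\le\Lambda\}$. Under $\mu$, the first coordinate leaves $[0,\Lambda]$ with probability $O(\sigma/\Lambda)$, and its expected squared distance from this interval is $O(\sigma^3/\Lambda)=o(1)$. Hence \eqref{eq:yes} and \eqref{eq:no} also hold for $\mu$.

Finally, let $X$ contain $\Lambda^3$ independently perturbed copies of every $z_j$, so that $n=\Lambda^4$ and $k\le\sqrt n$. For any constant $\eps$, the error in Lemma~\ref{lem:sample} is $o(1)$. So with probability $1-o(1)$, we have $\opt_k(X)\le b-\frac56+o(1)$ in the yes case. In the no case, Lemma~\ref{lem:candidates} gives $(1+\eps)\opt_k(X)\ge b-\frac56+\eta'-o(1)$. For small $\eps$ these values differ by a constant factor, and rounding the points to polynomially many bits preserves the gap. A $(1+\eps_0)$-approximation for small enough $\eps_0$ therefore distinguishes the two cases in randomized polynomial time.
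\end{proof}

\appendix

\section{Missing Proofs in Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:candidates}]
It suffices to treat one cluster of an optimal solution. Normalize its weights $w_x$ to sum to $1$, and let $c$ be its optimal center.

For $q=2$, the point $c$ is the mean. Let $\hat c$ be the average of $\eps^{-2}$ independent samples drawn according to $w$. Its cost is the cost of $c$ plus $\|\hat c-c\|^2$. In expectation this is $1+\eps^2$ times the cost of $c$.

For $q=1$ we may assume that $c\notin X$. Optimality gives $\sum_xw_x(x-c)/\|x-c\|=0$. So a point sampled with probability proportional to $w_x/\|x-c\|$ has mean $c$. The average $\hat c$ of $\eps^{-2}$ such samples satisfies
\[
\E\|\hat c-c\|^2=\eps^2\,\frac{\sum_xw_x\|x-c\|}{\sum_xw_x/\|x-c\|}\le\eps^2\Big(\sum_xw_x\|x-c\|\Big)^2
\]
by the Cauchy--Schwarz inequality. By the triangle inequality, some outcome $\hat c$ has at most $1+\eps$ times the cost of $c$.
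\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
For each $v\in V$ choose a nearest point of $U$, and let $U_0$ be the set of chosen points. Then $U\cap V\subseteq U_0$ and $|U\setminus U_0|\ge|U|-|V|$. If $v$ is a point of $V$ nearest to $x$, then
\[
\dist(x,U_0)\le\|x-v\|+\dist(v,U)\le2\,\dist(x,V)+\dist(x,U).
\]
Remove a uniformly random $m$-element subset of $U\setminus U_0$. A point $x$ loses its center with probability at most $m/(|U|-|V|)$. In that event it pays at most $\dist(x,U_0)^q\le8\big(\dist(x,U)^q+\dist(x,V)^q\big)$. Taking expectations proves the lemma.
\end{proof}

\end{document}
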